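\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pm}{\mathcal{P}_{\min}}
\newcommand{\condition}[2]{\medskip\noindent
\framebox[\linewidth]{\parbox{.95\linewidth}{\textbf{#1} \itshape #2}}\medskip}

\title{Convex extensions of $\F$-convex games and of restricted games
induced by minimum partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be the family of connected coalitions of a connected communication
graph $G$. A game is $\F$-convex if the convexity inequality holds for
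connected coalitions with a connected intersection. We ask whether a
superadditive $\F$-convex game can be made convex by changing only the worths
of disconnected coalitions. We prove that this is possible for all such games
if and only if $G$ belongs to one of three explicit families, which can be
recognized in linear time. On every other connected graph, a counterexample
comes from the V\'amos matroid. For a connected weighted graph, we also prove
that the $\Pm$-restricted games of superadditive games inherit $\F$-convexity
if and only if the $\Pm$-restricted game of every convex game can be made
convex in this way.
\end{abstract}

\section{Introduction}

Let $G=(N,E)$ be a connected graph with $n$ vertices and $m$ edges, and let
$\F$ be the family of non-empty subsets of $N$ which induce a connected
subgraph. A game is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$.
It is convex if
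\begin{equation}\label{eqConvex}
v(A\cup B)+v(A\cap B)\geq v(A)+v(B)
\end{equation}
for all $A,B\subseteq N$, and superadditive if (\ref{eqConvex}) holds for
disjoint sets. It is \emph{$\F$-convex} if (\ref{eqConvex}) holds whenever
$A$, $B$ and $A\cap B$ are in $\F$. Suppose now that the edges carry weights.
Removing the lightest edges from the subgraph induced by $A$ leaves a graph
whose components form a partition $\Pm(A)$ of $A$. The
\emph{$\Pm$-restricted game} of $v$ is
\begin{equation}
\overline{v}(A)=\sum_{F\in\Pm(A)}v(F).
\end{equation}
Like the restricted game of \citet{Myerson77}, it depends only on the worths
of connected coalitions.

\citet{GrabischSkoda2012} introduced $\F$-convexity because convexity rarely
passes from $v$ to $\overline{v}$. Indeed, inheritance of convexity allows at
most three distinct weights on a connected graph \citep{Skoda2021}.
\citet{Skoda2019} showed that $\overline{v}$ is $\F$-convex for every
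superadditive $\F$-convex $v$ exactly when the weights satisfy five conditions,
and \citet{Skoda2020} tested these conditions in $O(n^6)$ time.

These results do not say how much weaker $\F$-convexity really is. There is a
trivial way to produce an $\F$-convex game: take a convex game and alter it on
disconnected coalitions, which the restricted games never use. We ask whether
all superadditive $\F$-convex games arise in this way. Let us call
\emph{convex extension} of $v$ a convex game which agrees with $v$ on $\F$.
We say that $G$ has the \emph{extension property} if every superadditive
$\F$-convex game has a convex extension. On such a graph, superadditive
$\F$-convex games yield no more restricted games than convex games do.

Two cases follow from earlier work. For cycle-complete graphs one can use the
Myerson restricted game, as in \citep{NouwelandBorm91}. For a chordless cycle
the connected sets are the cyclic intervals, and the extension property is a
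reformulation of the description of the cone of polypositroids by
\citet[Theorems 4.8 and 4.9]{LamPostnikov2020}. For an arbitrary partial set
function, \citet{SeshadhriVondrak2014} and \citet{BhaskarKumar2018} give
certificates that no submodular extension exists, and \citet{Cerny2020} study
extensions of incomplete games. Such certificates concern one function at a
time, and we know of no earlier classification of the graphs.

Our main result (Theorem~\ref{thMain}) gives this classification. A connected
graph has the extension property if and only if it is of one of three types.
In the first, every block is complete or is a diamond, and each of the two
non-adjacent vertices of a diamond carries at most a pendant path. The second
is a $4$-cycle with at most one pendant path at each vertex. The third is a
cycle with at most one pendant path, and possibly a chord joining the two
neighbors of the point of attachment. For instance, a cycle of any length with
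one chord cutting off a triangle has the property, whereas a $6$-cycle with a
long chord does not, nor does a $5$-cycle with two pendant edges.

Necessity rests on a single construction, derived from the V\'amos matroid,
which applies to a small induced minor of every other graph. For sufficiency
we use a recursion on a grid for the first two types. For the third type we
show that a zero-normalized integer game is given on $\F$ by the dimensions of
sums of vector spaces, which we construct one vertex at a time. This also
gives an independent proof for cycles.

We then put the same question to the restricted games. The weighted graphs
with inheritance of $\F$-convexity need not have the extension property.
Nevertheless, if such a graph is connected, $\overline{v}$ has an explicit
convex extension for every convex game $v$, and this characterizes inheritance
(Theorem~\ref{thPmin}). For convex games this strengthens the conclusion of
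\citet{Skoda2019}. It also shows that the algorithm of \citet{Skoda2020}
decides inheritance of ordinary convexity up to the worths of disconnected
coalitions.

Section~\ref{secPrelim} contains definitions and two reductions.
Section~\ref{secNecessary} gives necessary conditions for the extension
property, and Section~\ref{secSufficient} proves them sufficient.
Section~\ref{secPmin} deals with $\Pm$-restricted games.

\section{Preliminary definitions and results}\label{secPrelim}

Graphs are finite and simple. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for
$S\setminus\{i\}$, and we set $\F_0=\F\cup\{\emptyset\}$. A \emph{neighbor} of
a set is a vertex outside the set and adjacent to it. An \emph{induced minor}
is obtained by deleting vertices and contracting edges. The definitions of the
introduction also make sense for disconnected graphs.

A \emph{hole} is a chordless cycle of length at least $4$. A \emph{diamond} is
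$K_4$ minus an edge, and its two non-adjacent vertices are its \emph{tips}.
A \emph{block} is a maximal connected subgraph without a cut vertex. A graph is
\emph{cycle-complete} if all its blocks are complete. If $a$ is a vertex of a
block $B$, the \emph{branch} of $B$ at $a$ is the component containing $a$ once
the edges of $B$ are deleted from $G$. This branch is a \emph{tail} if it is a
path with end-vertex $a$, possibly reduced to $a$.

A \emph{square} $(S;i,j)$ consists of a set $S$ and two distinct vertices
$i,j\notin S$. Its \emph{corners} are $S$, $S+i$, $S+j$ and $S+i+j$. We set
\[
\Delta_{ij}v(S)=v(S+i+j)-v(S+i)-v(S+j)+v(S).
\]
A game is convex if and only if $\Delta_{ij}v(S)\geq0$ for all squares. A
square is \emph{connected} if its four corners are in $\F_0$. A function
$v:\F_0\to\mathbb{R}$ with $v(\emptyset)=0$ is \emph{locally convex} on $G$ if
$\Delta_{ij}v(S)\geq0$ for all connected squares. It is \emph{zero-normalized}
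if it vanishes on singletons. We denote by $v^M(S)$ the sum of the values of
$v$ on the components of $S$.

\begin{lemma}\label{lemLocal}
Let $v$ be locally convex on $G$.
\begin{enumerate}[1)]
\item Inequality (\ref{eqConvex}) holds whenever $A$, $B$, $A\cup B$ and
$A\cap B$ are in $\F_0$.
\item The game $v^M$ is superadditive and $\F$-convex.
\item If $G$ is cycle-complete, then $v^M$ is convex.
\end{enumerate}
\end{lemma}

The last claim is a variant of the theorem of \citet{NouwelandBorm91}.

\begin{proof}
1) We may assume $A$ and $B$ non-empty. List $A\setminus B$ as
$a_1,a_2,\ldots$ so that $(A\cap B)\cup\{a_1,\ldots,a_s\}$ is connected for
all $s\geq1$, and list $B\setminus A$ as $b_1,b_2,\ldots$ in the same way. If
$A\cap B=\emptyset$, choose $a_1$ and $b_1$ adjacent. All the sets
$(A\cap B)\cup\{a_1,\ldots,a_s\}\cup\{b_1,\ldots,b_t\}$ are in $\F_0$. Adding
the inequalities of the squares which they form gives (\ref{eqConvex}).

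2) If $S\cap T=\emptyset$, each component of $S\cup T$ is a disjoint union of
components of $S$ and of $T$. These can be listed so that all partial unions
are connected. Both properties now follow from 1).

3) In a cycle-complete graph two vertices are joined by at most one chordless
path, so $\F_0$ is closed under intersection. Given a square $(S;i,j)$, let $A$
be the component of $i$ in $S+i$ and $B$ that of $j$ in $S+j$. Then
\[
\Delta_{ij}v^M(S)=v^M(A\cup B)+v(A\cap B)-v(A)-v(B).
\]
This is non-negative by 1) if $A\cup B$ is connected, and zero otherwise.
\end{proof}

Conversely, a superadditive $\F$-convex game is locally convex on $G$. Hence
\emph{$G$ has the extension property if and only if every locally convex
function on $G$ has a convex extension.} We use this formulation from now on.

\begin{lemma}\label{lemMinor}
If $G$ has the extension property, so does every induced minor of $G$.
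\end{lemma}

\begin{proof}
Let $M$ denote a sufficiently large constant.

Let $v$ be locally convex on $G-z$. For $A\in\F_0$, set $v'(A)=v(A)$ if
$z\notin A$ and $v'(A)=M|A|^2$ otherwise. A connected square whose corners all
contain $z$ has value $2M$. A connected square $(S;z,j)$ has value
$M(2|S|+3)-v(S+j)+v(S)\geq0$. Hence $v'$ is locally convex on $G$. A convex
extension of $v'$, restricted to the subsets of $N-z$, extends $v$.

Let now $v$ be locally convex on the graph obtained by contracting an edge
$\{a,b\}$, and let $\theta$ be the contraction map. For $A\in\F_0$, set
$v'(A)=v(\theta(A))-M$ if $|A\cap\{a,b\}|=1$, and $v'(A)=v(\theta(A))$
otherwise. A connected square $(S;a,b)$ has value
$2M+v(\theta(S))-v(\theta(S+a))\geq0$. In any other connected square $(S;i,j)$
the terms $M$ cancel. Its value is zero if $\theta(i)$ or $\theta(j)$ lies in
$\theta(S)$, and otherwise its image is a connected square. Hence $v'$ is
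locally convex. If $t$ is a convex extension of $v'$, then
$S\mapsto t(\theta^{-1}(S))$ is a convex extension of $v$.
\end{proof}

\section{Necessary conditions on the graph}\label{secNecessary}

We call \emph{V\'amos graph} a graph whose vertex set consists of five distinct
vertices $c,x,y,l,r$ and a possibly empty set $R$ of further vertices, such
that:
\begin{itemize}
\item[(V1)] $R\cup\{x,y,l\}$ and $R\cup\{x,y,r\}$ are connected, but
$R\cup\{l,r\}$ is not.
\item[(V2)] For each $Z$ among $\{x\}$, $\{y\}$, $\{l,r\}$, $\{l,x\}$,
$\{l,y\}$, $\{r,x\}$, $\{r,y\}$, at least one of $R\cup Z$ and $(R\cup Z)+c$ is
connected.
\end{itemize}

\condition{V\'amos Condition.}{No induced minor of $G$ is a V\'amos graph.}

\begin{lemma}\label{lemVamos}
On every V\'amos graph there is a zero-normalized locally convex function $v$
such that no non-decreasing convex game agrees with $v$ on all connected sets
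containing $R$.
\end{lemma}

\begin{proof}
Let $X=\{x,y,l,r\}$ and define, for $Z\subseteq X$,
\[
f(Z)=\begin{cases}
0&\text{if }|Z|\leq1\text{ or }Z=\{l,r\},\\
1&\text{if }|Z|=2\text{ and }Z\neq\{l,r\},\\
2&\text{if }|Z|=3,\\
4&\text{if }Z=X.
\end{cases}
\]
Thus $4-f(X\setminus Z)$ is the rank function of the V\'amos matroid on its
four pairs of points \citep[see][]{Oxley2011}. The game $f$ is non-decreasing,
and inspection of the squares shows that it is convex. Set $g(S)=f(S\cap X)$ if
$R\subseteq S$, and $g(S)=0$ otherwise. Then $g$ is convex too, since
$\Delta_{ij}g(S)=g(S+i+j)-g(S+i)\geq0$ for $i\in R$.

The set $T=R\cup X$ is connected by (V1). Let $v$ agree with $g$ on $\F_0$,
except that $v(T)=3$. As $T$ misses only one vertex, the only squares whose
value decreases are the squares $(T-i-j;i,j)$, and it decreases by $1$. Their
value for $g$ is at least $2$ if $i$ or $j$ is in $R$, and it is $f(X-i-j)$
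otherwise. It is therefore at least $1$ unless $\{i,j\}=\{x,y\}$. In that case
the corner $R\cup\{l,r\}$ is not connected. Hence $v$ is locally convex.

Assume that a non-decreasing convex game $t$ agrees with $v$ on the connected
sets containing $R$, and write $t_Z=t(R\cup Z)$. By (V2) and monotonicity,
\begin{equation}\label{eqUpper}
t_{\{x\}}\leq0,\qquad t_{\{y\}}\leq0,\qquad t_{\{l,r\}}\leq0.
\end{equation}
We also have $t_{\{l,x\}}\geq1$. This is clear if $R\cup\{l,x\}$ is connected.
Otherwise $R\cup\{l,x,c\}$ is connected, hence so is $R\cup\{l,x,y,c\}$, and
convexity gives
\[
t_{\{l,x\}}\geq t_{\{l,x,c\}}+t_{\{l,x,y\}}-t_{\{l,x,y,c\}}=1+2-2.
\]
By symmetry $t_{\{l,y\}}$, $t_{\{r,x\}}$ and $t_{\{r,y\}}$ are at least $1$.
With (\ref{eqUpper}) we obtain
$t_{\{l,r,x\}}\geq t_{\{l,x\}}+t_{\{r,x\}}-t_{\{x\}}\geq2$, and likewise
$t_{\{l,r,y\}}\geq2$. Finally
\[
3=t_X\geq t_{\{l,r,x\}}+t_{\{l,r,y\}}-t_{\{l,r\}}\geq4,
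\]
a contradiction.
\end{proof}

A zero-normalized convex game is non-decreasing. Lemmas~\ref{lemMinor}
and~\ref{lemVamos} therefore give the following result.

\begin{proposition}\label{propVamos}
If $G$ has the extension property, then the V\'amos Condition is satisfied.
\end{proposition}

We shall use six kinds of V\'amos graphs.
\begin{enumerate}[(a)]
\item $R=\emptyset$. The vertices $l,r$ are non-adjacent and both are adjacent
to $c,x,y$. Edges among $c,x,y$ are arbitrary.
\item $R=\emptyset$. The vertex $c$ is adjacent to all vertices of a connected
non-complete graph on four vertices. We take for $l,r$ two vertices at maximum
distance in this graph; neither is a cut vertex of it.
\item $R=\{a\}$. The neighbors of $a$ are $c,x,y,l$ and those of $r$ are $c,x$.
Edges among $c,x,y,l$ are arbitrary.
\item $R=\{a\}$. The graph is the union of the cycles $(a,x,l,c)$ and
$(a,y,r,c)$.
\item $R=\{a\}$. The graph is the cycle $(a,x,y,c)$ with the edges $\{r,y\}$,
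$\{r,c\}$ and $\{l,a\}$.
\item $R=\{a,a'\}$. The graph is the cycle $(a,x,y,a',c)$ with the edges
$\{l,a\}$ and $\{r,a'\}$.
\end{enumerate}
Property (V1) is immediate in each case, and so is (V2) in case (a). In the
other cases (V2) holds because $R+c$ is connected and has $x,y,l,r$ as
neighbors.

\condition{Structure Condition.}{$G$ is of one of the following types.
\begin{itemize}
\item[\rm I.] Every block is complete or is a diamond, and the branches of each
diamond block at its two tips are tails.
\item[\rm II.] Some block is a hole of length $4$ whose four branches are
tails.
\item[\rm III.] $G$ consists of a chordless cycle $(r,z_1,\ldots,z_d)$ with
$d\geq2$ and a tail at $r$, to which the chord $\{z_1,z_d\}$ may be added if
$d\geq3$.
\end{itemize}}

\begin{lemma}\label{lemThin}
Let $G$ be a connected graph satisfying the V\'amos Condition.
\begin{enumerate}[1)]
\item Let $A,A'$ be disjoint connected sets with no edge between them and with
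two common neighbors $b,b'$. Then $A$ has at most one neighbor other than $b$
and $b'$.
\item If $D$ induces a diamond, then every component of $G-D$ has exactly one
neighbor in $D$. In particular $D$ is a block.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Suppose that $A$ has two further neighbors, and contract $A$ and $A'$. If
one of these two vertices is adjacent to $A'$, we obtain an induced minor of
kind (a). Otherwise we obtain one of kind (c).

2) Suppose that a component has two neighbors in $D$, and contract it to a
vertex $z$. If $z$ is adjacent to both tips, then $D+z$ is of kind (a).
Otherwise $z$ is adjacent to a vertex $c$ which is not a tip and to another
vertex of $D$, and $D+z$ is of kind (b).
\end{proof}

\begin{proposition}\label{propStructure}
If a connected graph satisfies the V\'amos Condition, then it satisfies the
Structure Condition.
\end{proposition}

\begin{proof}
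We repeatedly use the following observation. If, in a connected graph, every
connected set containing a given vertex $a$ has at most one neighbor, then the
graph is a path with end-vertex $a$. This is seen by growing $\{a\}$ one vertex
at a time.

\medskip\noindent\textbf{Case 1} $G$ has no hole.
In a non-complete block, take a shortest cycle containing two non-adjacent
vertices. It has a chord, which divides it into two complete cycles. The two
non-adjacent vertices and the ends of the chord induce a diamond. By
Lemma~\ref{lemThin} the block is this diamond. Apply Claim~1 of that lemma with
$A'$ equal to one tip and $A$ any connected subset of the branch at the other
tip containing this tip. By the observation, the branch is a tail. Hence $G$ is
of type~I.

\medskip
In the remaining cases $Z$ is a hole. For $a\in Z$, let $Z_a$ be the non-empty
path obtained from $Z$ by deleting $a$ and its two neighbors.

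\medskip\noindent\textbf{Case 2} Every component of $G-Z$ has one neighbor in
$Z$. Then $Z$ is a block. Claim~1 of Lemma~\ref{lemThin} with $A'=Z_a$ shows as
above that the branch at each $a\in Z$ is a tail. If $|Z|=4$, then $G$ is of
type~II. Let $|Z|\geq5$ and suppose that two vertices $a,a'$ of $Z$ have
neighbors outside $Z$. If they are adjacent, then $A=\{a,a'\}$ and
$A'=Z_a\cap Z_{a'}$ contradict Lemma~\ref{lemThin}. If not, shortening the two
arcs between them gives an induced minor of kind (f). Hence $G$ is of type~III.

\medskip\noindent\textbf{Case 3} Some component $K$ of $G-Z$ has at least two
neighbors in $Z$. If two of them were non-adjacent, contracting $K$ and the
interiors of the two arcs between them would give kind (a). So $K$ has exactly
two neighbors $p,q$, and $\{p,q\}$ is an edge of $Z$.

Suppose that another component $K'$ has two neighbors in $Z$. They also form
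an edge of $Z$. Contract $Z$ to a triangle without contracting this edge or
$\{p,q\}$, and contract $K$ to a vertex. The resulting graph satisfies the
V\'amos Condition and has an induced diamond in which $K'$ has two neighbors.
This contradicts Lemma~\ref{lemThin}.

By Lemma~\ref{lemThin} with $A=\{p\}$ and $A'=Z_p$, the vertex $p$ has exactly
one neighbor $p'$ outside $Z$, and $p'\in K$. Define $q'$ in the same way.
Suppose $p'\neq q'$. Contract the path $Z-p-q$ to an edge, and do the same with
a shortest path from $p'$ to $q'$ in $K$. This gives kind (d). Hence $p'=q'$,
and we call this vertex $r$. Now apply Lemma~\ref{lemThin} with $A'=Z_p$ and
$A=C+p$, where $C$ is any connected subset of $K$ containing $r$. It shows that
$K$ is a path with end-vertex $r$.

Any other component of $G-Z$ would have its only neighbor in $Z-p-q$.
Contracting this path to an edge would then give kind (e). Hence $N=Z\cup K$,
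and $G$ is of type~III with chord $\{p,q\}$.
\end{proof}

\section{Characterization of the extension property}\label{secSufficient}

We now prove that the Structure Condition is sufficient. For types I and~II we
add edges until the graph is cycle-complete.

\begin{lemma}\label{lemGrid}
Let $\{a,b,a',b'\}$ be a block of $G$ in which $a,a'$ are non-adjacent and both
are adjacent to $b$ and $b'$. Assume that its branches at $a$ and $a'$ are
tails. Then every locally convex function $v$ on $G$ extends to a locally
convex function on the graph $G'$ obtained by adding the edge $\{a,a'\}$.
\end{lemma}

\begin{proof}
Let $a=a_1,a_2,\ldots$ and $a'=a'_1,a'_2,\ldots$ be the two tails, and let
$S_{ij}=\{a_1,\ldots,a_i\}\cup\{a'_1,\ldots,a'_j\}$ for $i,j\geq0$. The sets
connected in $G'$ but not in $G$ are the $S_{ij}$ with $i,j\geq1$. We call them
new. Set
\[
\beta(i,j)=v(S_{ij}+b),\quad \beta'(i,j)=v(S_{ij}+b'),\quad
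\delta(i,j)=v(S_{ij}+b+b'),
\]
and $\lambda=\beta+\beta'-\delta$. We use $\delta$ and $\lambda$ only for
$(i,j)\neq(0,0)$. Let $t(i,j)=v(S_{ij})$ if $i=0$ or $j=0$, and for $i,j\geq1$
define recursively
\begin{equation}\label{eqGrid}
t(i,j)=\max\{t(i-1,j)+t(i,j-1)-t(i-1,j-1),\ \lambda(i,j)\}.
\end{equation}
We give $S_{ij}$ the worth $t(i,j)$. Note that $t(i,j)\geq\lambda(i,j)$ for all
$(i,j)\neq(0,0)$; if $i=0$ or $j=0$ this is local convexity of $v$.

The connected sets of $G'$ which differ from a new set $S_{ij}$ by one vertex
are $S_{i\pm1,j}$, $S_{i,j\pm1}$, $S_{ij}+b$ and $S_{ij}+b'$. The sets
$S_{i-1,j}$ and $S_{i+1,j}$ are not corners of a common connected square, since
$S_{i-1,j}+a_{i+1}$ is disconnected. The same holds for the second index. Up to
exchanging the two tails or $b$ and $b'$, a connected square with a new corner
thus has one of the forms
\[
(S_{i-1,j-1};a_i,a'_j),\qquad (S_{ij};b,b'),\qquad (S_{i-1,j};a_i,b).
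\]
The first two have a non-negative value by (\ref{eqGrid}). Writing
$\partial t(i,j)=t(i,j)-t(i-1,j)$, it remains to prove
\begin{equation}\label{eqGrid2}
\partial t(i,j)\leq\partial\beta(i,j)\qquad(i\geq1,\ j\geq0).
\end{equation}

We use induction on $j$. For $j=0$ this is local convexity of $v$. Let
$j\geq1$. If the first term attains the maximum in (\ref{eqGrid}), then
\[
\partial t(i,j)=\partial t(i,j-1)\leq\partial\beta(i,j-1)\leq\partial\beta(i,j),
\]
as the square $(S_{i-1,j-1}+b;a_i,a'_j)$ is connected in $G$. Otherwise
$t(i,j)=\lambda(i,j)$. Since $t(i-1,j)\geq\lambda(i-1,j)$, we get
\[
\partial t(i,j)\leq\partial\beta(i,j)+\partial\beta'(i,j)-\partial\delta(i,j)
\leq\partial\beta(i,j),
\]
as the square $(S_{i-1,j}+b';a_i,b)$ is connected in $G$. This proves
(\ref{eqGrid2}).
\end{proof}

\begin{proposition}\label{propTypesIandII}
Graphs of types I and II have the extension property.
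\end{proposition}

\begin{proof}
One application of Lemma~\ref{lemGrid} turns a graph of type~II into a graph of
type~I. In a graph of type~I, the lemma completes a diamond block without
affecting the tails at the tips of the other diamonds. We therefore reach a
cycle-complete graph, and Claim~3 of Lemma~\ref{lemLocal} applies.
\end{proof}

We turn to type~III. Let $(V_u)_{u\in N}$ be subspaces of a finite-dimensional
real vector space, and let $V_S=\sum_{u\in S}V_u$. Since $\dim V_S$ is
submodular, the game
\begin{equation}\label{eqNullity}
\nu(S)=\sum_{u\in S}\dim V_u-\dim V_S
\end{equation}
is convex. A function on $\F_0$ is \emph{representable} if it is the
restriction of such a game. The next lemma will provide the subspace of a new
vertex.

\begin{lemma}\label{lemFlags}
Let $0=L_0\subseteq\cdots\subseteq L_d=V$ and
$0=L'_0\subseteq\cdots\subseteq L'_d=V$ be subspaces of a finite-dimensional
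real vector space $V$, and let $V_{ij}=L_i+L'_j$. Let $k_{ij}$, for
$0\leq i,j\leq d$, be integers, non-decreasing in $i$ and in $j$, with
$k_{00}=0$ and $k_{d0}=k_{0d}=k_{dd}$. Assume that $h_{ij}=\dim V_{ij}-k_{ij}$
satisfies
\begin{equation}\label{eqSub}
h_{i+1,j}+h_{i,j+1}\geq h_{ij}+h_{i+1,j+1}\qquad(0\leq i,j<d).
\end{equation}
Then there is a subspace $W\subseteq V$ with $\dim(W\cap V_{ij})=k_{ij}$ for
all $i,j$.
\end{lemma}

\begin{proof}
We use induction on $\kappa=k_{dd}$. If $\kappa=0$, take $W=0$. Otherwise let
$U$ be the set of pairs $(i,j)$ with $k_{ij}=\kappa$, and let $Y$ be the
intersection of the $V_{ij}$ with $(i,j)\in U$.

We claim that $Y\not\subseteq V_{ij}$ for every $(i,j)\notin U$. It suffices to
consider a pair which is maximal outside $U$ for the componentwise order. Then
$i,j<d$, and $(i+1,j)$, $(i,j+1)$, $(i+1,j+1)$ are in $U$. By (\ref{eqSub}),
\begin{align*}
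\dim(V_{i+1,j}\cap V_{i,j+1})
&=\dim V_{i+1,j}+\dim V_{i,j+1}-\dim V_{i+1,j+1}\\
&\geq\dim V_{ij}+\kappa-k_{ij}>\dim V_{ij}.
\end{align*}
The modular law gives
$V_{i+1,j}\cap V_{i,j+1}=V_{ij}+(L_{i+1}\cap L'_{j+1})$. Hence
$L_{i+1}\cap L'_{j+1}\not\subseteq V_{ij}$. Every $(i',j')\in U$ has $i'>i$ or
$j'>j$, so $L_{i+1}\cap L'_{j+1}\subseteq Y$. The claim follows.

A real vector space is not a finite union of proper subspaces. So there is a
vector $y\in Y$ which lies in $V_{ij}$ exactly when $(i,j)\in U$. It is
non-zero, as $(0,0)\notin U$. Pass to the quotient $V/\mathbb{R}y$ and replace
$k_{ij}$ by $\min(k_{ij},\kappa-1)$. Both $\dim V_{ij}$ and $k_{ij}$ decrease
by $1$ on $U$ and are unchanged elsewhere, so all the assumptions still hold.
Induction gives a subspace $W'$ of the quotient. Let $W$ be its preimage. The
quotient map sends $W\cap V_{ij}$ onto the intersection of $W'$ with the image
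of $V_{ij}$, with kernel $\mathbb{R}y\cap V_{ij}$. Hence
$\dim(W\cap V_{ij})=k_{ij}$.
\end{proof}

\begin{lemma}\label{lemAdd}
Let $z\in N$, let $(x_1,\ldots,x_d)$ and $(y_1,\ldots,y_d)$ be two orderings of
$N-z$, and let $S_{ij}=\{x_1,\ldots,x_i\}\cup\{y_1,\ldots,y_j\}$ for
$0\leq i,j\leq d$. Assume that all $S_{ij}$ are in $\F_0$, and that the
connected sets containing $z$ are exactly the sets $S_{ij}+z$. Let $v$ be an
integer-valued, zero-normalized, locally convex function on $G$. If its
restriction to $G-z$ is representable, then $v$ is representable.
\end{lemma}

\begin{proof}
Take a representation $(V_u)_{u\neq z}$. Let $L_i=V_{S_{i0}}$ and
$L'_j=V_{S_{0j}}$, so that $V_{ij}=V_{S_{ij}}$. Set
$k_{ij}=v(S_{ij}+z)-v(S_{ij})$. These integers are non-decreasing in $i$ and
$j$ by Lemma~\ref{lemLocal}. Moreover $k_{00}=0$ and $k_{d0}=k_{0d}=k_{dd}$. By
(\ref{eqNullity}),
\[
h_{ij}=\dim V_{ij}-k_{ij}=\sum_{u\in S_{ij}}\dim V_u-v(S_{ij}+z).
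\]
Adding to each $V_u$ a new direct summand, independent of everything else, does
not change $\nu$. We may therefore assume all $\dim V_u$ so large that $h_{ij}$
is non-decreasing in $i$ and $j$.

Let us check (\ref{eqSub}). If $x_{i+1}$ or $y_{j+1}$ lies in $S_{ij}$, it is
an equality. If $x_{i+1}=y_{j+1}$, it reduces to $h_{i+1,j}\geq h_{ij}$.
Otherwise it is the inequality of the connected square
$(S_{ij}+z;x_{i+1},y_{j+1})$. Lemma~\ref{lemFlags} now gives a subspace $W$.
With $V_z=W$ we get
\[
\nu(S_{ij}+z)=\nu(S_{ij})+\dim(W\cap V_{ij})=v(S_{ij}+z).\qedhere
\]
\end{proof}

Lemma~\ref{lemAdd} does not apply directly to a hole, because deleting $z$ may
disconnect an arc. A chord removes this difficulty. The following proof uses
the idea, found in \citep{Lovasz83}, that the maximum of two supermodular
functions with monotone difference is supermodular.

\begin{lemma}\label{lemChord}
Let $G$ be the hole $(r,z_1,\ldots,z_d)$ with $d\geq3$, and let $G'$ be
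obtained by adding the chord $\{z_1,z_d\}$. Every integer-valued locally convex
function $v$ on $G$ extends to an integer-valued locally convex function on
$G'$.
\end{lemma}

\begin{proof}
For $i,j\geq0$ with $i+j\leq d$, let $A_i=\{z_1,\ldots,z_i\}$,
$B_j=\{z_{d-j+1},\ldots,z_d\}$ and $S_{ij}=A_i\cup B_j$. The new connected sets
are the $S_{ij}$ with $i,j\geq1$ and $i+j<d$. Define
\[
\varphi(i,j)=v(A_i)+v(B_j),\qquad \psi(i,j)=v(S_{ij}+r)-v(N)+v(N-r),
\]
and give $S_{ij}$ the worth $t(i,j)=\max\{\varphi(i,j),\psi(i,j)\}$.

This agrees with $v$ where $v$ is already defined. If $i=0$ or $j=0$,
Lemma~\ref{lemLocal} applied to $S_{ij}+r$ and $N-r$ gives
$\psi\leq\varphi=v(S_{ij})$. If $i+j=d$, the same lemma applied to $A_i$ and
$B_j$ gives $\varphi\leq\psi=v(N-r)$.

For $i+j<d$, Lemma~\ref{lemLocal} applied to $S_{ij}+r$ and $A_{i+1}$ shows
that $\eta=\psi-\varphi$ is non-decreasing in $i$. By symmetry it is
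non-decreasing in $j$. For $i+j\leq d-2$, the connected square
$(S_{ij}+r;z_{i+1},z_{d-j})$ gives
\[
\eta(i+1,j+1)-\eta(i,j+1)\geq\eta(i+1,j)-\eta(i,j)\geq0.
\]
Since $\eta(i,j+1)\geq\eta(i,j)$ and $\max(\cdot,0)$ is convex and
non-decreasing, the first inequality also holds for $\max(\eta,0)$. As
$t=\varphi+\max(\eta,0)$, the squares
\begin{equation}\label{eqSquares1}
(S_{ij};z_{i+1},z_{d-j})\qquad(i+j\leq d-2)
\end{equation}
have a non-negative value. Next, $v(S_{ij}+r)-t(i,j)$ differs from
$\min(\eta(i,j),0)$ by a constant, so it is non-decreasing. Hence the squares
\begin{equation}\label{eqSquares2}
(S_{ij};z_{i+1},r),\qquad(S_{ij};z_{d-j},r)\qquad(i+j<d)
\end{equation}
also have a non-negative value.

It remains to see that no other connected square has a new corner $S_{ij}$. The
connected sets which differ from $S_{ij}$ by one vertex are $S_{ij}+r$,
$S_{i\pm1,j}$ and $S_{i,j\pm1}$. If $S_{i-1,j}$ and $S_{i+1,j}$ are both
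corners, the fourth corner is $S_{i-1,j}+z_{i+1}$. It is connected only if
$i+j=d-1$. Then $S_{i+1,j}=S_{i,j+1}$, and the square has the form
(\ref{eqSquares1}). The second index is treated in the same way, and every
other choice gives (\ref{eqSquares1}) or (\ref{eqSquares2}) directly.
\end{proof}

\begin{proposition}\label{propTypeIII}
On a graph of type III, every integer-valued, zero-normalized, locally convex
function is representable. Graphs of type III have the extension property.
\end{proposition}

\begin{proof}
On a single edge, such a function has a value $k\geq0$ on the edge, and it is
represented by two copies of the same space of dimension $k$.

Assume first that the tail is reduced to $r$, and use induction on $d$. By
Lemma~\ref{lemChord} we may assume $z_1$ and $z_d$ adjacent. Then $G-r$ is an
edge or a chordless cycle of length $d$, so the restriction of the function to
$G-r$ is representable. Lemma~\ref{lemAdd} applies with $z=r$ and the orderings
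$(z_1,\ldots,z_d)$ and $(z_d,\ldots,z_1)$.

The vertices of a tail $r=r_0,r_1,r_2,\ldots$ are now added one at a time. For
$z=r_s$, Lemma~\ref{lemAdd} applies with the orderings
\[
(r_{s-1},\ldots,r_0,z_1,\ldots,z_d)\quad\text{and}\quad
(r_{s-1},\ldots,r_0,z_d,\ldots,z_1).
\]
This proves the first statement.

The zero-normalized locally convex functions form a rational polyhedral cone.
Each of them is thus a non-negative combination of integer-valued ones, and has
a convex extension. An arbitrary locally convex function differs from a
zero-normalized one by an additive game.
\end{proof}

\begin{theorem}\label{thMain}
Let $G$ be a connected graph. The following claims are equivalent:
\begin{enumerate}[1)]
\item Every superadditive $\F$-convex game agrees on $\F$ with a convex game.
\item $G$ satisfies the V\'amos Condition.
\item $G$ satisfies the Structure Condition.
\end{enumerate}
They can be checked in $O(n+m)$ time from the adjacency lists of $G$.
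\end{theorem}

\begin{proof}
The equivalence follows from Propositions~\ref{propVamos}, \ref{propStructure},
\ref{propTypesIandII} and~\ref{propTypeIII}. The blocks of $G$ can be computed
in linear time \citep{HopcroftTarjan73}. Complete blocks, diamonds and cycles
are identified by their numbers of vertices and edges. A block is a cycle with
a chord as in type~III exactly when it has two adjacent vertices of degree $3$
with a common neighbor, all its other vertices having degree $2$ in the block.

The branch at a vertex $a$ is a tail in exactly two situations. Either $a$ has
no neighbor outside the block, or it has one and the walk which starts along
this edge and continues through vertices of degree $2$ ends at a leaf. These
walks traverse each edge at most twice in total.
\end{proof}

Two special cases can be read off the Structure Condition.

\begin{corollary}
The $2$-connected graphs with the extension property are the complete graphs,
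the cycles, and the cycles with a single chord which cuts off a triangle. A
connected graph of minimum degree at least $3$ has the extension property if
and only if it is cycle-complete.
\end{corollary}

\section{Convex extensions of $\Pm$-restricted games}\label{secPmin}

In this section $G=(N,E,w)$ is a connected weighted graph. We call the members
of a partition its \emph{classes}. If $A$ induces at least one edge,
$\sigma(A)$ denotes the minimum weight of such an edge. As observed by
\citet{GrabischSkoda2012}, $\Pm$ is \emph{monotone}: for $A\subseteq B$, every
class of $\Pm(A)$ lies in a class of $\Pm(B)$. Indeed an edge heavier than
$\sigma(A)$ is heavier than $\sigma(B)$.

For $z\in N$, let $\pi_z$ be the partition of $N-z$ formed by the classes of
$\Pm(C)$ for all components $C$ of $G-z$. For $S\subseteq N$ we define a
partition $\Q(S)$ of $S$ as follows. Two vertices of $S$ are in the same class
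if they are in the same class of $\Pm(N)$ and in the same class of $\pi_z$ for
every $z\notin S$. We set
\begin{equation}
v^{\Q}(S)=\sum_{F\in\Q(S)}v(F).
\end{equation}
By definition $\Q$ is monotone. Moreover, for every square $(S;i,j)$, the
classes of $\Q(S)$ are the non-empty intersections of a class of $\Q(S+i)$ with
a class of $\Q(S+j)$.

The \emph{intersection graph} of two partitions is the bipartite graph with the
classes of one partition on each side, two classes being adjacent if they meet.
That convexity of a restricted game is governed by cyclic patterns of
intersections is an idea of \citet{Skoda2017}. For $\Q$ there are no such
patterns, whatever the weights.

\begin{lemma}\label{lemForest}
For every square $(S;i,j)$, the intersection graph of $\Q(S+i)$ and $\Q(S+j)$
is a forest.
\end{lemma}

\begin{proof}
Suppose that it has a cycle. All classes on the cycle lie in one class of
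$\Q(S+i+j)$. Those from $\Q(S+i)$ therefore lie in distinct classes of $\pi_j$,
and those from $\Q(S+j)$ lie in distinct classes of $\pi_i$. So the
intersection graph of $\pi_j$ and $\pi_i$ has a cycle $\Gamma$. A class on
$\Gamma$ meets two classes of the other partition, and hence is contained in
none.

Let $X$ be the component of $G-j$ containing $i$, and $Y$ the component of
$G-i$ containing $j$. Any other component of $G-j$ is adjacent to $j$ and
avoids $i$, so it lies in $Y$. By monotonicity its classes are contained in
classes of $\pi_i$, and they are not on $\Gamma$. The same holds with $i$ and
$j$ exchanged. Thus $\Gamma$ alternates between classes of $\Pm(X)$ and of
$\Pm(Y)$, each with at least two vertices.

By symmetry assume $\sigma(X)\leq\sigma(Y)$. There are at least two classes of
$\Pm(Y)$ on $\Gamma$, so one of them, say $F$, avoids $j$. It is connected and
meets $X$, hence $F\subseteq X$. It is connected by edges heavier than
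$\sigma(Y)\geq\sigma(X)$. Therefore it lies in one class of $\Pm(X)$, a
contradiction.
\end{proof}

\begin{proposition}\label{propQ}
Let $G$ be a connected weighted graph.
\begin{enumerate}[1)]
\item If $v$ is convex, then $v^{\Q}$ is convex.
\item If $\Q=\Pm$ on $\F$, and if $v$ is superadditive and $\F$-convex, then
$\overline{v}$ is $\F$-convex.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Fix a square $(S;i,j)$ and a tree of the forest of Lemma~\ref{lemForest}.
List its nodes as $F_1,\ldots,F_k$ so that each $F_s$ with $s\geq2$ is adjacent
to exactly one earlier node. Let $U_s=F_1\cup\cdots\cup F_s$. Then
$U_{s-1}\cap F_s$ is the class of $\Q(S)$ given by this adjacency. Applying
(\ref{eqConvex}) to $U_{s-1}$ and $F_s$ for each $s\geq2$, we get
\[
\sum_{s=1}^{k}v(F_s)\leq v(U_k)+\sum_{s=2}^{k}v(U_{s-1}\cap F_s).
\]
Add these inequalities over all trees. Each class of $\Q(S)$ occurs exactly
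once in the last sums. The sets $U_k$ form a partition of $S+i+j$ which refines
$\Q(S+i+j)$. By superadditivity,
\[
v^{\Q}(S+i)+v^{\Q}(S+j)\leq v^{\Q}(S+i+j)+v^{\Q}(S).
\]

2) If the square is connected, then $\Q=\Pm$ at its corners. The sets $F_s$,
$U_s$ and $U_{s-1}\cap F_s$ are then connected, so the argument above uses only
$\F$-convexity and superadditivity. Hence $\overline{v}$ is locally convex, and
it is $\F$-convex by Lemma~\ref{lemLocal}.
\end{proof}

Let $u_S$ denote the unanimity game, equal to $1$ on the supersets of $S$ and
to $0$ elsewhere. In the next theorem, Claim~1 is the property characterized in
\citep{Skoda2019} and tested in \citep{Skoda2020}. Its reduction to unanimity
games is already in \citep{Skoda2019}. Our contribution is the equivalence with
Claims 3 and~4.

\begin{theorem}\label{thPmin}
Let $G$ be a connected weighted graph. The following claims are equivalent:
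\begin{enumerate}[1)]
\item For every superadditive $\F$-convex game $v$, the game $\overline{v}$ is
$\F$-convex.
\item For every $S$ with $|S|=2$, the game $\overline{u_S}$ is $\F$-convex.
\item $\Q(A)=\Pm(A)$ for every $A\in\F$.
\item For every convex game $v$, the game $\overline{v}$ has a convex
extension.
\end{enumerate}
When they hold, $v^{\Q}$ is a convex extension of $\overline{v}$ for every
convex game $v$.
\end{theorem}

\begin{proof}
Unanimity games are convex, so each of Claims 1 and~4 implies Claim~2. By
Proposition~\ref{propQ}, Claim~3 implies Claims 1 and~4 and the last statement.

Assume Claim~2 and let $A\in\F$. For every $z\notin A$, the set $A$ lies in one
component of $G-z$. By monotonicity $\Pm(A)$ refines $\Q(A)$. Conversely, let
$a,b$ be in different classes of $\Pm(A)$ and let $S=\{a,b\}$. Take a maximal
connected set $C\supseteq A$ with $\overline{u_S}(C)=0$. If $C=N$, then
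$\Pm(N)$ separates $a$ and $b$. Otherwise $C$ has a neighbor $z$. If it had a
second neighbor $z'$, maximality would give
\[
\overline{u_S}(C+z)+\overline{u_S}(C+z')=2>
\overline{u_S}(C+z+z')+\overline{u_S}(C),
\]
contrary to Claim~2. So $C$ is a component of $G-z$, and $\pi_z$ separates $a$
and $b$. As $z\notin A$, in both cases $\Q(A)$ separates $a$ and $b$. This
proves Claim~3.
\end{proof}

\begin{remark}
Let $G$ be a path with strictly increasing weights. Then $\Q(S)$ splits the
first vertex off each component of $S$, and Claim~3 holds. With at least four
edges there is no inheritance of convexity, since there are more than three
weights \citep{Skoda2021}. By Theorem~\ref{thPmin}, this failure is due
entirely to the worths which $\overline{v}$ gives to disconnected coalitions.
\end{remark}

\begin{remark}
In Claim~4 we cannot replace convex games by superadditive $\F$-convex games.
Take a V\'amos graph $H$ of kind (c), give its edges weight $2$, and attach a
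new vertex $s$ to $a$ by an edge of weight $1$. For $|S|=2$, the game
$\overline{u_S}$ agrees on $\F$ with $u_{S\cup\{a,s\}}$ if $s\notin S$, and
vanishes on $\F$ otherwise. So Claim~2 holds.

Let $v_0$ be the function on $H$ given by Lemma~\ref{lemVamos}. Since $s$ is a
leaf, the game $v(S)=v_0^M(S-s)$ is superadditive and $\F$-convex by
Lemma~\ref{lemLocal}. We have $\overline{v}(A+s)=v_0(A)$ for every connected
set $A$ of $H$ containing $a$. If $t$ were a convex extension of
$\overline{v}$, then $S\mapsto t(S+s)$ would be a non-decreasing convex game on
the vertices of $H$ contradicting Lemma~\ref{lemVamos}.
\end{remark}

\section{Conclusion}

For superadditive games on a connected graph, $\F$-convexity is just convexity
seen on connected coalitions precisely when the graph is of type I, II or~III.
On all other connected graphs it is strictly weaker. This gap never appears
among the $\Pm$-restricted games of convex games when $\F$-convexity is
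inherited.

We have not described the additional inequalities which a given game must
satisfy to have a convex extension when the graph lacks the extension property.
It would also be interesting to know whether the equivalence of Claims 1 and~4
in Theorem~\ref{thPmin} holds for other correspondences, such as the partition
by strength of \citet{GrabischSkoda2012}.

\end{document}
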